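\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{exm}{Example}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\ptr}{\tr_{\mathrm{last}}}

\begin{document}

\title{Structured Stochastic Linear Bandits in Subexponential Time:\\ The Trade-off Between Computation and Regret}
\author{Claude}
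\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a structured linear bandit, a learner repeatedly picks a point of a fixed decision set and observes a noisy linear loss whose parameter is known to be, say, a low-rank matrix. For $d\times d$ matrices of bounded rank, the Gaussian width of the structure suggests regret $d^{3/2}\sqrt T$ in place of the unstructured $d^2\sqrt T$. On general decision sets this rate has been attained by enumerating a cover of size exponential in $d$. We attain it in time $\exp(\tO(\sqrt d))$. More generally, for every $j\le\sqrt d$ we obtain regret $\tO(d^2\sqrt T/j)$ in time $d^{O(j)}\mathrm{poly}(T)$, given the usual optimization oracle, with no eigenvalue condition on the decision set or the parameter. If the known trade-off for refuting random quadratic equations is optimal, then this whole curve is optimal in the exponent. The upper bound is unconditional and extends to all polynomially parametrized structures. Its main ingredient is a procedure that finds a small subspace close to the parameter from far fewer samples than are needed to estimate the parameter within that subspace.
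\end{abstract}

\section{Introduction}

We study the stochastic linear bandit~\cite{dhk08,aps11} on a fixed decision set $\cX\subset\R^p$. In round $t=1,\dots,T$ the learner plays $x_t\in\cX$ and sees only the loss $\ell_t=\ip{x_t}{\theta^*}+\eta_t$, where $\theta^*$ is unknown and $\eta_t$ is noise. Its regret is
\begin{equation}\label{eq:regret}
R_T=\sum_{t=1}^T\ip{x_t}{\theta^*}-T\min_{x\in\cX}\ip{x}{\theta^*}.
\end{equation}
Without structure, the optimal regret is $\tO(p\sqrt T)$.

Johnson, Sivakumar and Banerjee~\cite{jsb16} proposed that a structure of Gaussian width $w$ should reduce this to $\tO(w\sqrt{pT})$ on any convex decision set, and that convex programs should suffice for the estimation. For $d\times d$ matrices of rank $r$, where $p=d^2$ and $w^2\asymp rd$, the proposed rate is $\sqrt{rd^3T}$. Their constant contains the inverse of a restricted eigenvalue, which depends on $\cX$ and can be arbitrarily small. Lu, Meisami and Tewari~\cite{lmt21} later proved the rate for every decision set, using a cover with $T^{\Theta(rd)}$ elements. This leaves the computational half of the proposal. How much computation does the Gaussian width rate need, and what can be done with less?

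Our approach departs from the construction of confidence ellipsoids. An ellipsoid of radius $\beta$ leads to regret $\beta\sqrt{pT}$, and there is a computational obstruction to making $\beta$ small enough (Remark~\ref{rem:radius}). We use exploration in all $p$ directions only to locate a \emph{subspace} near $\theta^*$, which turns out to be much cheaper than locating $\theta^*$. We then fit a new design to that subspace and repeat.

\medskip\noindent\textbf{Overview of Results.}
Our main result, Theorem~\ref{th:main}, covers every structure that is the image of a homogeneous polynomial map. For rank-$r$ matrices and any $j\le r\sqrt d$, it gives
\[
\E R_T=\tO\Big(\frac{r^2d^2}{j}\sqrt T\Big)\qquad\text{in time }d^{O(j)}\mathrm{poly}(T)
\]
on every compact decision set. The decision set is accessed through the optimistic step used in~\cite{dhk08,jsb16,lmt21}. No oracle is needed for ellipsoids or finite sets.

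Theorem~\ref{th:lower} is a short companion reduction showing that the dependence on $j$ is optimal, under a hypothesis on random polynomial systems suggested by the work of Hsieh and Kothari~\cite{hk22}. Under that hypothesis, for bounded rank and $0\le\nu\le1/2$,
\[
\text{the best regret achievable in time }d^{O(d^\nu)}\mathrm{poly}(T)\text{ is }\ d^{\,2-\nu\pm o(1)}\sqrt T .
\]
In particular, the cost of the Gaussian width rate is $\exp(d^{1/2\pm o(1)})$.

The main technical result is Theorem~\ref{th:subspace}, on finding subspaces. Its only structural assumption is a bound on the dimension of one space of tensors. Linear maps cannot increase that dimension, which is why no condition number appears.

\subsection{Previous Works}

Low-rank bandits were considered in~\cite{jsb16} and, with rank-one decisions, in~\cite{jwwn19}. The bound $\tO(\sqrt{rd^3T})$ of~\cite{lmt21} combines exponential weights on a cover with the confidence sets of~\cite{aps12}. The polynomial-time algorithms of~\cite{jwwn19,lmt21,khl22,jzj24} have guarantees that depend on the conditioning of an exploration distribution, and their $\sqrt T$ bounds also depend on the least nonzero singular value of $\theta^*$. Better rates are known on round decision sets~\cite{lh21,hhk21}. We know of no published algorithm that runs in time $\exp(d^{1-\Omega(1)})\,\mathrm{poly}(T)$ and attains the Gaussian width rate on all decision sets.

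Several ideas below come from earlier work. Lifting polynomial equations to degree $j$ and counting dimensions appears in~\cite{ckps00,hk22,jlv23}, for random or generic instances. Our instances are arbitrary, and the noise is much larger than the signal. Barak, Kothari and Steurer~\cite{bks17} find a rank-one matrix near a subspace in time $\exp(\tO(\sqrt d))$. Their guarantee is at constant Frobenius accuracy, which an ill-conditioned design does not preserve. That quadratic statistics in dimension $k$ need only about $\sqrt k$ samples is familiar from testing; see~\cite{kv18}. The semidefinite program in Theorem~\ref{th:test} is a variant of the one for conditional min-entropy~\cite{krs09}.

On the bandit side, exploring a subspace and then refining is due to~\cite{jwwn19}. Our design step uses the log-determinant argument of~\cite{vmkk14}, and gap-weighted designs appear in~\cite{fkqr21}. The lower bound applies the principle that learning implies refutation~\cite{dls14,v17} to a Gaussian prior as in~\cite{rt10}.

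Section~\ref{sec:back} gives the algebraic background. Section~\ref{sec:alg} states the problem and the algorithm. Section~\ref{sec:res} contains the regret bounds and examples, Section~\ref{sec:ana} outlines the analysis, and Section~\ref{sec:conc} concludes. Full proofs are in the appendix.

\section{Background: Polynomial Structure and Random Equations}\label{sec:back}

Fix $D\ge2$. Let $Q:\R^n\to\R^p$ be a homogeneous polynomial map of degree $D$, and let $\Theta=Q(\R^n)$. For example, $Q(U_1,U_2)=U_1U_2^\top$ with $U_1,U_2\in\R^{d\times r}$ gives the matrices of rank at most $r$, with $D=2$ and $n=2rd$. Write $\Sym^j(\R^p)$ for the symmetric tensors in $(\R^p)^{\otimes j}$, and put
\[
V_j=\mathrm{span}\{\theta^{\otimes j}:\theta\in\Theta\}\subseteq\Sym^j(\R^p).
\]
The map $j\mapsto\dim V_j$ is the Hilbert function of $\Theta$. The space $V_j$ is spanned by the coefficients of $u\mapsto Q(u)^{\otimes j}$, one for each monomial of degree $Dj$. Hence, for $1\le j\le n$,
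\begin{equation}\label{eq:hilbert}
\dim V_j\le\binom{n+Dj-1}{Dj}\le\Big(\frac{e(n+Dj)}{Dj}\Big)^{Dj}\le\tau_j^{\,j},\qquad \tau_j:=\Big(\frac{2en}{j}\Big)^D .
\end{equation}
A basis can be computed in time $(np)^{O(j)}$. For any matrix $Z$ and any $\theta\in\Theta$, the tensor $(Z\theta)^{\otimes j}$ lies in $Z^{\otimes j}V_j$, which obeys the same dimension bound.

The following notion is used only for the lower bound.

\begin{defn}\label{def:refute}
Let $\Theta_0=\{u^{\otimes D}:u\in\R^d\}$ and $p=d^D$. A randomized algorithm with input $(G,b)\in\R^{m\times p}\times\R^m$ \emph{refutes $m$ equations at radius $R$} if, as $d\to\infty$, it answers ``infeasible''
\begin{enumerate}
\item with probability $1-o(1)$ when all entries of $(G,b)$ are independent $N(0,1)$ variables, and
\item with probability $o(1)$ on every input for which $G\theta=b$ has a solution $\theta\in\Theta_0$ with $\|\theta\|\le R$.
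\end{enumerate}
\end{defn}

Hsieh and Kothari~\cite{hk22} refute such systems in time $d^{O(j)}$ when $m\ge C_Dd^D/j^{D-1}$. They also prove that, when $m\le c_Dd^D/j^{D-1}$, polynomials of degree $j$ cannot distinguish random systems from a distribution of solvable ones, whose planted solution has polynomially large norm. We state the optimality suggested by these results as a hypothesis.

\begin{hypo}\label{hyp}
For $\nu\in[0,1)$ and $0<\xi<(1-\nu)(D-1)$, there is a constant $C$ such that no algorithm running in time $d^{O(d^\nu)}$ refutes $\lceil d^{D-\nu(D-1)-\xi}\rceil$ equations at radius $d^C$.
\end{hypo}

\section{Structured Bandits: Problem and Algorithm}\label{sec:alg}

\subsection{Problem Setting}

The learner knows $\cX$, $Q$ and $T$, and chooses an integer $j$ that sets its computational budget. We bound the expectation of~\eqref{eq:regret} uniformly over $\cX$ and $\theta^*$. The notation $\tO$ hides constants depending on $D$ and fixed powers of $\log(nT)$, and nothing else. Running time counts arithmetic operations and oracle calls. We treat semidefinite programs and singular value decompositions as solved exactly. Solving them to inverse-polynomial accuracy changes only constants.

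\subsection{Assumptions and Definitions}

\begin{asmp}\label{as:1}
The set $\cX$ is a nonempty compact subset of the Euclidean unit ball of $\R^p$.
\end{asmp}
\begin{asmp}
Given the past and $x_t$, the noise $\eta_t$ has mean zero and variance at most one.
\end{asmp}
\begin{asmp}
We have $\theta^*\in Q(\R^n)$, $\|\theta^*\|\le1$ and $p\le n^D$. The last condition loses nothing, since decisions can be projected onto the span of $\Theta$.
\end{asmp}
\begin{asmp}\label{as:4}
Given $B\succeq0$ and $v\in\R^p$, an oracle returns a maximizer of $\|x\|_B-\ip xv$ over $\cX$.
\end{asmp}

Here $\|x\|_B^2=x^\top Bx$. An unmarked norm is the Euclidean norm of a vector or the operator norm of a matrix.

\begin{defn}
For $H\succ0$ and a subspace $E$, let $\dist_H(\theta,E)=\min_{\theta'\in E}\|\theta-\theta'\|_H$. Let $H_E$ be the symmetric matrix with $\theta^\top H_E\theta=\dist_H(\theta,E)^2$. Then $0\preceq H_E\preceq H$, and $H-H_E$ has rank $\dim E$.
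\end{defn}

\begin{defn}\label{def:query}
Given an estimate $\hat\theta$ and a scale $\Delta>0$, let $\hat x$ minimize $\ip x{\hat\theta}$ over $\cX$, and set
\[
\hat g(x)=\ip{x-\hat x}{\hat\theta},\qquad\lambda(x)=\frac{\Delta}{\Delta+\hat g(x)},\qquad\cZ=\{\lambda(x)x:x\in\cX\}.
\]
A \emph{query} of $z=\lambda(x)x$ takes two rounds. First play $x$ with probability $\lambda(x)$, and $\hat x$ otherwise. Then play $\hat x$. If the two losses are $\ell$ and $\ell'$, return $\ell-(1-\lambda(x))\ell'$.
\end{defn}

A query returns $\ip z{\theta^*}$ plus three martingale differences, from the coin and the two noise terms, each of variance at most one. If the rows of a matrix $Z$ lie in $\cZ$, then querying each row once gives an \emph{observation} of $Z\theta^*$. By this we mean a vector with conditional mean $Z\theta^*$ and conditional covariance at most $3I$.

\subsection{Algorithm}

Algorithm~\ref{alg} runs in phases, each of which halves $\Delta$, and it stops when $T$ rounds have been played. Within a phase it maintains a metric $H$ and a subspace $E$ that is close to $\theta^*$ in that metric. Each sampling subroutine is run with failure probability $1/T$. If a design $Z$ has no rows, nothing is sampled and products with $Z^\top$ are zero.

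\begin{algorithm}[t]
\caption{Structured Bandit of Degree $j$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $S=\lceil\log_2j\rceil$, $j_s=\min\{2^s,j\}$, $\delta=1/(S+2)$, $\Delta=8$, $\hat\theta=0$
\WHILE{$\Delta\ge T^{-1/2}$}
\STATE Form $\cZ$ from $(\hat\theta,\Delta)$. Set $\varepsilon=\Delta\sqrt\delta/96$, $H=I$, $E=\R^p$
\FOR{$s=1,\dots,S+1$}
\STATE \textbf{Step 1.} Set $A=H_E+\varepsilon^2I$ and let $Z$ be empty. While some $z\in\cZ$ has $z^\top A^{-1}z>1+\delta$, append the row $z^\top$ to $Z$ and add $\delta zz^\top$ to $A$
\STATE \textbf{Step 2} (if $s\le S$). Use Theorem~\ref{th:subspace} at degree $j_s$ to find a subspace $F$ with $\dist(Z\theta^*,F)\le\varepsilon$. Set $E=A^{-1}Z^\top F$ and $H=(1+\delta)A$
\STATE \textbf{Step 3} (if $s=S+1$). Use medians of means to find $y$ with $\|y-Z\theta^*\|\le\varepsilon$. Set $\hat\theta=\delta A^{-1}Z^\top y$
\ENDFOR
\STATE Set $\Delta\leftarrow\Delta/2$
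\ENDWHILE
\STATE Play a minimizer of $\ip x{\hat\theta}$ in all remaining rounds
\end{algorithmic}
\end{algorithm}

\subsubsection{Discussion}

\textbf{Step 1.} The design has only $\tO(\dim E)$ rows, however large $p$ is. Each test asks whether
\[
\|x\|_{A^{-1}}>\sqrt{1+\delta}\,\big(1+\hat g(x)/\Delta\big)\quad\text{for some }x\in\cX,
\]
which is one oracle call. For a finite set the test is a scan. For an ellipsoid, squaring both sides gives a trust-region problem, which is solvable in polynomial time.

\medskip\noindent\textbf{Step 2.} This is the only step that uses the structure, and the only one that is not polynomial time. It reduces $\dim E$ to about $n^D/j_s^{D-1}$. A higher degree needs more observations, so we raise the degree gradually. The highest degrees are then used on the smallest designs, where observations are cheap.

\medskip\noindent\textbf{Step 3.} Once $\dim E$ is about $n^D/j^{D-1}$, we pay the price of an unstructured problem of that dimension.

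\section{Regret Bounds for Structured Bandits}\label{sec:res}

\begin{theo}[Upper Bound]\label{th:main}
Under Assumptions~\ref{as:1}--\ref{as:4}, let $j$ be an integer with $1\le j\le n\,p^{-1/(2D)}$, and put
\[
W=\frac{n^D}{j^{D-1}}+p^{3/4}\Big(\frac{n^D}{p}\Big)^{1/(2D-2)} .
\]
Then Algorithm~\ref{alg} runs in time $n^{O(j)}\mathrm{poly}(T)$ and satisfies $\E R_T=\tO(W\sqrt T)$. For $D=2$ the first term of $W$ dominates throughout the range of $j$, so that $\E R_T=\tO(n^2\sqrt T/j)$.
\end{theo}

\begin{theo}[Conditional Lower Bound]\label{th:lower}
Assume Hypothesis~\ref{hyp}. Let $p=d^D$ and $\Theta\supseteq\Theta_0$, and fix $\nu\in[0,1)$ and $\xi>0$. Let $T=d^{C'}$ for a sufficiently large integer constant $C'$. Then no algorithm running in time $d^{O(d^\nu)}$ satisfies, for all large $d$,
\[
\E R_T\le d^{\,D-\nu(D-1)-\xi}\sqrt T
\]
on all (possibly degenerate) ellipsoids $\cX$ in the unit ball and all $\theta^*\in\Theta$ with $\|\theta^*\|\le1$, under $N(0,1)$ noise.
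\end{theo}

\subsection{Examples}

\begin{exm}[Bounded Rank]
For $d\times d$ matrices of fixed rank, take $j=\lfloor d^\nu\rfloor$ with $0\le\nu\le1/2$. Theorem~\ref{th:main} gives regret $\tO(d^{2-\nu}\sqrt T)$, and Theorem~\ref{th:lower} shows that the exponent $2-\nu$ is conditionally optimal. At $\nu=1/2$ we recover the $\tO(d^{3/2}\sqrt T)$ bound of~\cite{lmt21}, in time $d^{O(\sqrt d)}\mathrm{poly}(T)$ in place of $T^{O(d)}$.
\end{exm}

\begin{exm}[Growing Rank]
For rank $r$ the regret is $\tO(r^2d^2\sqrt T/j)$ for $j\le2r\sqrt d$. This improves on the unstructured rate once $j\gg r^2$. It ends at $\tO(rd^{3/2}\sqrt T)$, a factor $\sqrt r$ above the Gaussian width rate.
\end{exm}

\begin{exm}[Low-Rank Tensors]
Sums of a fixed number of rank-one tensors in $(\R^d)^{\otimes D}$ have $n=O(d)$ and $p=d^D$. For $j\le\sqrt d$ the regret is $\tO\big((d^D/j^{D-1}+d^{3D/4})\sqrt T\big)$. The exponent matches Theorem~\ref{th:lower} for all $\nu\le D/(4D-4)$.
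\end{exm}

\begin{exm}[Bilinear Models]
Let $\theta^*$ be any known bilinear function of two unknown vectors in $\R^d$, such as the convolution of two signals from known $d$-dimensional subspaces. After projecting onto the span of $\Theta$ we have $p\le d^2$. The regret is again $\tO(d^2\sqrt T/j)$ for $j\le\sqrt d$, however ill-conditioned the bilinear map is.
\end{exm}

\section{Overview of the Analysis}\label{sec:ana}

While the current estimate is accurate, each round of a phase costs expected regret at most $2\Delta$. It therefore suffices to finish the phase in about $W^2/\Delta^2$ rounds, and the next theorem shows that the algorithm does so. Appendix~\ref{app:regret} deduces Theorem~\ref{th:main} from it.

\begin{theo}\label{th:phase}
In the setting of Theorem~\ref{th:main}, a phase with scale $\Delta$ makes at most $\tO(W^2/\Delta^2)$ queries. With probability at least $1-(S+1)/T$, its output satisfies $\sup_{z\in\cZ}|\ip z{\hat\theta-\theta^*}|\le\Delta/32$.
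\end{theo}

The proof, in Appendix~\ref{app:phase}, rests on the guarantee for Step~2.

\begin{theo}\label{th:subspace}
Let $\tau,B\ge1$ and $\varepsilon,\alpha\in(0,1]$. Let $V\subseteq\Sym^j(\R^k)$ be a known subspace with $\dim V\le\tau^j$. Let $\vartheta\in\R^k$ be unknown, with $\vartheta^{\otimes j}\in V$ and $\|\vartheta\|\le B$. From $\tO(j\sqrt k/\varepsilon^2)$ observations of $\vartheta$, one can compute a subspace $F$ with
\[
\dim F=\tO\big(j(\tau+\sqrt k)\big)\qquad\text{and}\qquad\mathbb P\big(\dist(\vartheta,F)\le\varepsilon\big)\ge1-\alpha .
\]
The running time is polynomial in $k^j$ and the number of observations. Here $\tO$ hides fixed powers of $\log(2k\tau B/(\varepsilon\alpha))$.
\end{theo}

The number of observations does not grow with $\tau$, apart from logarithms. By contrast, estimating an arbitrary vector in a subspace of dimension $j\tau$ takes about $j\tau/\varepsilon^2$ observations.

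The procedure starts by turning the dimension bound on $V$ into an operator. Write $\ptr$ for the partial trace over the last tensor factor.

\begin{theo}\label{th:test}
Let $V\subseteq\Sym^j(\R^k)$ satisfy $\dim V\le\tau^j$ with $\tau\ge1$, and put $\gamma=1/(3+\log(1+k\tau))$. There is a symmetric operator $K$ on $(\R^k)^{\otimes j}$ with
\begin{equation}\label{eq:K}
0\preceq K\preceq I,\qquad\ptr K\preceq\tau I,\qquad\ip\psi{K\psi}\ge\gamma\|\psi\|^2\quad\text{for all }\psi\in V .
\end{equation}
\end{theo}

The conditions~\eqref{eq:K} form a semidefinite program of size $k^{O(j)}$. Appendix~\ref{app:test} proves feasibility by an entropy argument. Let $P_i$ be the orthogonal projection onto $\Sym^i(\R^k)$, and define a multilinear map with values in $\R^k$ by
\begin{equation}\label{eq:Phi}
\Phi(y_1,\dots,y_j;y'_1,\dots,y'_{j-1})=\Big(\big[P_{j-1}(y'_1\otimes\dots\otimes y'_{j-1})\big]^\top\otimes I\Big)\,K\,P_j(y_1\otimes\dots\otimes y_j).
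\end{equation}
If $\|\vartheta\|=1$, then $f=\Phi(\vartheta,\dots,\vartheta;\vartheta,\dots,\vartheta)$ satisfies $\|f\|\le1$ and $\ip\vartheta f\ge\gamma$.

With so few observations, plugging noisy copies $Y_i,Y'_i$ of $\vartheta$ into $\Phi$ does not estimate $f$. Consider the terms with noise in $b$ unprimed slots and $a$ primed slots. Those with $b=a+1$ can be much larger than $f$, although all the others are small.

We remove the large terms by leaving one slot open. Let $M_i$ be the $k\times k$ matrix obtained by leaving the $i$th unprimed slot free and filling the other slots with the noisy copies. Define $M_i'$ in the same way for the primed slots, and set
\begin{equation}\label{eq:M}
M=\sum_{i=1}^jM_i-\sum_{i=1}^{j-1}M'_i .
\end{equation}
In the vector $M\vartheta$, a term of type $(a,b)$ has coefficient $(j-b)-(j-1-a)=1+a-b$. So the large terms cancel at every order, and $M\vartheta\approx f$.

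We cannot compute $M\vartheta$, since $\vartheta$ is unknown. However, $M$ is known and has a small Frobenius norm, so $M\vartheta$ lies close to the span of a few leading singular vectors of $M$. That span therefore captures part of $\vartheta$. Projecting it out and repeating proves Theorem~\ref{th:subspace}; see Appendix~\ref{app:subspace}.

\section{Conclusions}\label{sec:conc}

For matrices of bounded rank, the Gaussian width rate can be attained on every fixed decision set in time $d^{O(\sqrt d)}\mathrm{poly}(T)$. With less time the regret degrades to $\tO(d^2\sqrt T/j)$, and under Hypothesis~\ref{hyp} no algorithm has a better exponent.

Three questions remain. For growing rank we stop a factor $\sqrt r$ short of the Gaussian width rate, and our lower bound does not track $r$. We do not claim that $d^{3/2}\sqrt T$ is optimal when computation is unlimited. Finally, the method brings no saving for sparse vectors, because $s$-sparse vectors span all of $\Sym^j(\R^p)$ for $j\le s$.

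\appendix
\bigskip\noindent{\LARGE\textbf{Appendix}}

\section{Definitions and Background}\label{app:back}

A density matrix is a matrix $\rho\succeq0$ of trace one. Its entropy is $\Ent(\rho)=-\tr\rho\log\rho$, which is at most the logarithm of its rank. Its marginals are its partial traces. We use three standard facts; see~\cite{c10}.
\begin{enumerate}
\item[(F1)] \emph{Operator monotonicity.} If $0\prec X\preceq Y$, then $\log X\preceq\log Y$.
\item[(F2)] \emph{Klein's inequality.} If $X\succeq0$ and $Y\succ0$, then $\tr X(\log X-\log Y)\ge\tr(X-Y)$.
\item[(F3)] \emph{Strong subadditivity}~\cite{lr73}. A density matrix on three tensor factors satisfies $\Ent(\rho_{123})+\Ent(\rho_2)\le\Ent(\rho_{12})+\Ent(\rho_{23})$.
\end{enumerate}

\begin{lemm}\label{le:ptr}
If $X\succeq0$ acts on $\R^N\otimes\R^k$, then $X\preceq k\,(\ptr X)\otimes I$.
\end{lemm}
\begin{proof}
By linearity it suffices to take $X=\psi\psi^\top$. The singular value decomposition gives $\psi=\sum_is_i\,a_i\otimes b_i$ with at most $k$ terms and orthonormal families $(a_i)$ and $(b_i)$. By Cauchy--Schwarz,
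\[
\psi\psi^\top\preceq k\sum_is_i^2\,a_ia_i^\top\otimes b_ib_i^\top\preceq k\sum_is_i^2\,a_ia_i^\top\otimes I=k\,(\ptr X)\otimes I.\qedhere
\]
\end{proof}

\begin{lemm}\label{le:gauss}
Let $\zeta_1,\dots,\zeta_N\in\R^k$ be martingale differences with conditional covariances at most $\sigma^2I$. Let $U$ take values in a Euclidean space and be affine in each of its $N$ arguments. Then $\E\|U(\zeta_1,\dots,\zeta_N)\|^2$ is at most its value for independent $N(0,\sigma^2I)$ arguments.
\end{lemm}
\begin{proof}
Write $U=U_0+U_1\zeta_N$, where $U_0$ and $U_1$ depend on the earlier arguments. The conditional expectation of $\|U\|^2$ given the past is at most $\|U_0\|^2+\sigma^2\|U_1\|_F^2$, with equality in the Gaussian case. The pair $(U_0,\sigma U_1)$ is affine in each earlier argument, so induction on $N$ applies.
\end{proof}

\section{Existence of the Operator $K$}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{th:test}]
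Assume $V\ne\{0\}$, and let $\mathcal K$ be the compact convex set defined by the first two conditions in~\eqref{eq:K}. By the minimax theorem, it suffices to show that $\max_{K\in\mathcal K}\tr K\rho\ge\gamma$ for each density matrix $\rho$ with range in $V$. Fix such a $\rho$.

\medskip\noindent\textbf{1. The last factor adds little entropy.}
Since $V\subseteq\Sym^j(\R^k)$, the matrix $\rho$ is invariant under permutations of the factors. Let $\mathsf e_i$ be the entropy of its marginal on any $i$ factors, with $\mathsf e_0=0$. By (F3), $\mathsf e_{i+1}+\mathsf e_{i-1}\le2\mathsf e_i$. The increments are therefore nonincreasing, and
\begin{equation}\label{eq:ent}
\mathsf e_j-\mathsf e_{j-1}\le\frac{\mathsf e_j}j\le\frac{\log\dim V}j\le\log\tau .
\end{equation}

\noindent\textbf{2. Duality.}
The point $I/(2k)$ satisfies the constraints of $\mathcal K$ strictly, so
\[
\max_{K\in\mathcal K}\tr K\rho=\min\big\{\tau\tr\omega+\tr\Xi\;:\;\omega\succeq0,\ \Xi\succeq0,\ \rho\preceq\omega\otimes I+\Xi\big\}.
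\]
Suppose some feasible pair has value less than $\gamma$. After adding a small multiple of $I$, we may assume $\omega\succ0$. Put $\bar\omega=\omega+\tau^{-1}\ptr\Xi$ and $\Omega=\bar\omega\otimes I$. Using Lemma~\ref{le:ptr} for the last inequality,
\[
\tr\bar\omega<\gamma/\tau,\qquad\tr\Xi<\gamma,\qquad\rho\preceq\Omega+\Xi,\qquad\Xi\preceq k\tau\,\Omega .
\]

\noindent\textbf{3. A contradiction.}
Let $L=\log(\Omega+\Xi)-\log\Omega$. By (F1), $0\preceq L\preceq\log(1+k\tau)I$. By (F2), $\tr\Omega L\le\tr\Xi$. Hence
\[
\tr\rho L\le\tr\Omega L+\tr\Xi L\le\gamma\big(1+\log(1+k\tau)\big)\le1 .
\]
In the other direction, apply (F1) to $\rho+tI\preceq\Omega+\Xi+tI$ and let $t\downarrow0$. This gives $\tr\rho\log(\Omega+\Xi)\ge-\mathsf e_j$. Applying (F2) to $\ptr\rho$ and $\bar\omega/\tr\bar\omega$ gives
\[
-\tr\rho\log\Omega=-\tr\big[(\ptr\rho)\log\bar\omega\big]\ge\mathsf e_{j-1}-\log\tr\bar\omega .
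\]
Adding these two bounds and using~\eqref{eq:ent},
\[
\tr\rho L\ge-\log\tau+\log(\tau/\gamma)\ge\log3>1 .
\]
This contradicts the upper bound.
\end{proof}

\section{Subspace Bound}\label{app:subspace}

\begin{lemm}\label{le:moments}
Suppose $\tau\ge1$, $j\tau\le k$ and $j\le\sqrt k$. Let $K$ satisfy the first two conditions in~\eqref{eq:K}, let $\|\vartheta\|=1$, and let $0<q\le1/2$. Suppose the $2j-1$ vectors $Y_i-\vartheta$ and $Y'_i-\vartheta$ are martingale differences with conditional covariances at most $\sigma^2I$, where $\sigma^2=q/\sqrt k$. Then, for an absolute constant $C_0\ge1$, the matrix~\eqref{eq:M} satisfies
\[
\E\|M\vartheta-f\|^2\le C_0\,q,\qquad\E\|M\|_F^2\le C_0\,j(\tau+\sqrt k).
\]
\end{lemm}

\begin{proof}
Both $M\vartheta-f$ and $M$ are affine in each noise vector. By Lemma~\ref{le:gauss}, we may take the noise vectors to be independent $N(0,\sigma^2I)$.

\medskip\noindent\textbf{1. Expansion.}
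For $\cA\subseteq[j-1]$ and $\cB\subseteq[j]$, let $\Phi_{\cA,\cB}$ be the value of~\eqref{eq:Phi} with the noise vectors in the primed slots $\cA$ and the unprimed slots $\cB$, and with $\vartheta$ in all other slots. These random vectors are pairwise orthogonal in $L^2$, and $\Phi_{\emptyset,\emptyset}=f$. Put
\[
v_{a,b}=\sum_{|\cA|=a,\ |\cB|=b}\E\|\Phi_{\cA,\cB}\|^2 .
\]
The vector $M_i\vartheta$ is the sum of the $\Phi_{\cA,\cB}$ with $i\notin\cB$, and $M'_i\vartheta$ is the sum of those with $i\notin\cA$. Thus $M\vartheta=\sum_{\cA,\cB}(1+|\cA|-|\cB|)\Phi_{\cA,\cB}$, and
\begin{equation}\label{eq:first}
\E\|M\vartheta-f\|^2=\sum_{a+b\ge1}(1+a-b)^2\,v_{a,b}.
\end{equation}
Since $M_i$ is independent of $Y_i$, we have $\sigma^2\E\|M_i\|_F^2=\E\|M_i(Y_i-\vartheta)\|^2$. This is the sum of $\E\|\Phi_{\cA,\cB}\|^2$ over the pairs with $i\in\cB$. The same holds for $M_i'$ with $i\in\cA$. Cauchy--Schwarz over the $2j-1$ summands of $M$ now gives
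\begin{equation}\label{eq:second}
\E\|M\|_F^2\le\frac{2j}{\sigma^2}\sum_{a+b\ge1}(a+b)\,v_{a,b}.
\end{equation}

\noindent\textbf{2. A formula for $v_{a,b}$.}
Let $R_\cB$ act as $I$ on the factors in $\cB$ and as $\vartheta\vartheta^\top$ on the other factors. The tensor with noise in the slots $\cB$ and $\vartheta$ elsewhere has second moment matrix $\sigma^{2|\cB|}R_\cB$. Put $\Gamma_b=\sum_{|\cB|=b}P_jR_\cB P_j$, and define $\Gamma'_a$ in the same way on $j-1$ factors. By independence,
\[
v_{a,b}=\sigma^{2(a+b)}\tr\big[K\,\Gamma_b\,K\,(\Gamma'_a\otimes I)\big].
\]
Split each factor as $\R\vartheta\oplus\vartheta^\perp$. On tensors with exactly $c$ factors in $\vartheta^\perp$, the operator $\sum_{|\cB|=b}R_\cB$ is multiplication by $\binom{j-c}{b-c}$, because $\cB$ must contain those $c$ factors. Let $\Pi_c$ project onto the symmetric tensors of this type. They form a copy of $\Sym^c(\vartheta^\perp)$, so $\tr\Pi_c\le k^c$. Define $\Pi'_{c'}$ in the same way on $j-1$ factors. Then
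\begin{equation}\label{eq:v}
v_{a,b}=\sigma^{2(a+b)}\sum_{c'=0}^a\sum_{c=0}^b\binom{j-1-c'}{a-c'}\binom{j-c}{b-c}\,t_{c',c},\qquad t_{c',c}=\tr\big[K\Pi_cK(\Pi'_{c'}\otimes I)\big].
\end{equation}
Since $\|K\|\le1$, we have $t_{c',c}\le\tr\Pi_c\le k^c$. Since $K\Pi_cK\preceq K^2\preceq K$, we also have $t_{c',c}\le\tr[(\ptr K)\Pi'_{c'}]\le\tau k^{c'}$.

\medskip\noindent\textbf{3. Only the terms with $b=a+1$ can be large.}
By the last two bounds, the $(c',c)$ term of~\eqref{eq:v} is at most
\[
q^{a+b}\Big(\frac j{\sqrt k}\Big)^{(a-c')+(b-c)}\min\big\{k^{(c-c')/2},\ \tau k^{(c'-c)/2}\big\}.
\]
Recall that $j\le\sqrt k$. There are three cases.
\begin{itemize}
\item If $c\le c'$, the minimum is at most $1$.
\item If $c\ge c'+2$, the minimum is at most $\tau/k\le1$.
\item If $c=c'+1$, the minimum is at most $\tau/\sqrt k$. Unless $(c',c)=(a,b)$, there is also at least one factor $j/\sqrt k$, and $j\tau/k\le1$.
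\end{itemize}
Therefore
\[
v_{a,b}\le q^{a+b}\Big[(a+1)(b+1)+\frac\tau{\sqrt k}\,\mathbf 1\{b=a+1\}\Big].
\]
The indicator term has weight zero in~\eqref{eq:first}. As $q\le1/2$, the rest of that series is $O(q)$. The series in~\eqref{eq:second} is $O(q(1+\tau/\sqrt k))$, and $2j/\sigma^2=2j\sqrt k/q$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:subspace}]
With $\gamma$ as in Theorem~\ref{th:test}, set
\[
q=\frac{\gamma^2}{64C_0},\qquad r_0=\Big\lceil\frac{64C_0\,j(\tau+\sqrt k)}{\gamma^2}\Big\rceil .
\]
If $r_0\ge k$, return $F=\R^k$. Otherwise $j\tau\le k$ and $j\le\sqrt k$. Start from $F=\{0\}$ and repeat the following iteration, in which $\Pi$ is the orthogonal projection onto $F^\perp$.
\begin{enumerate}
\item Compute $K$ satisfying~\eqref{eq:K} for the space $\Pi^{\otimes j}V$. This space has dimension at most $\tau^j$ and contains $(\Pi\vartheta)^{\otimes j}$.
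\item Form each of the $2j-1$ vectors $Y_i,Y_i'$ by averaging $\lceil3\sqrt k/(q\varepsilon^2)\rceil$ new observations and applying $\Pi$.
\item Compute $M$, and add the span $U$ of its $r_0$ leading left singular vectors to $F$.
\end{enumerate}

Condition on the past and suppose that $\|\Pi\vartheta\|>\varepsilon$. Dividing all the $Y_i,Y_i'$ by $\|\Pi\vartheta\|$ only rescales $M$. We may therefore apply Lemma~\ref{le:moments} to the unit vector $u=\Pi\vartheta/\|\Pi\vartheta\|$, with $f$ formed from $u$. By Markov's inequality, with probability at least $1/2$,
\[
\|Mu-f\|\le\gamma/4\qquad\text{and}\qquad\|M\|_F^2\le4C_0\,j(\tau+\sqrt k).
\]
Let $P_U$ project onto $U$. On this event, $\|(I-P_U)M\|\le\|M\|_F/\sqrt{r_0}\le\gamma/4$. Also $\|Mu\|\le2$, because $\|f\|\le1$. Since $\ip uf\ge\gamma$,
\[
\tfrac34\gamma\le\ip u{Mu}=\ip{P_Uu}{Mu}+\ip u{(I-P_U)Mu}\le2\|P_Uu\|+\tfrac14\gamma .
\]
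So $\|P_Uu\|\ge\gamma/4$, and
\[
\dist(\vartheta,F+U)^2\le\|(I-P_U)\Pi\vartheta\|^2\le(1-\gamma^2/16)\dist(\vartheta,F)^2 .
\]

The distance never increases, and $s_0=\lceil32\gamma^{-2}\log(B/\varepsilon)\rceil$ successful iterations bring it down to $\varepsilon$. By Azuma's inequality, $O(s_0+\log(2/\alpha))$ iterations suffice with probability $1-\alpha$. Each iteration adds at most $r_0$ dimensions and uses $O(j\sqrt k/(\gamma\varepsilon)^2)$ observations. Apart from the averaging, it takes time polynomial in $k^j$.
\end{proof}

\section{Bound for One Phase}\label{app:phase}

\begin{lemm}\label{le:design}
Suppose $z^\top H^{-1}z\le1$ for all $z\in\cZ$. Then Step~1 stops after adding
\[
N\le7\delta^{-2}\dim(E)\log\big(1+\|H\|/\varepsilon^2\big)
\]
rows. The matrix $H'=(1+\delta)A$ satisfies $z^\top H'^{-1}z\le1$ for all $z\in\cZ$. Moreover, for every $y\in\R^N$,
\begin{equation}\label{eq:ridge}
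\|\theta^*-\delta A^{-1}Z^\top y\|_{H'}^2\le(1+\delta)\big(\dist_H(\theta^*,E)^2+\varepsilon^2+\delta\|Z\theta^*-y\|^2\big).
\end{equation}
\end{lemm}

\begin{proof}
Let $A_0=H_E+\varepsilon^2I$ and $\bar A=H+\varepsilon^2I$. After $N$ additions we have $A=A_0+\delta Z^\top Z$. Each addition multiplies the determinant by more than $1+\delta(1+\delta)$. On the other hand, $A\preceq\bar A+\delta Z^\top Z$ and $z^\top\bar A^{-1}z\le1$ on $\cZ$, so $\det A\le e^{\delta N}\det\bar A$. The matrix $\bar A-A_0$ is positive semidefinite, with rank $\dim E$ and norm at most $\|H\|$. Since $A_0\succeq\varepsilon^2I$, we obtain
\[
(1+\delta+\delta^2)^N\le\frac{\det A}{\det A_0}\le e^{\delta N}\big(1+\|H\|/\varepsilon^2\big)^{\dim E}.
\]
On $[0,1/2]$, the derivative of $\log(1+\delta+\delta^2)-\delta$ is $\delta(1-\delta)/(1+\delta+\delta^2)\ge2\delta/7$. The function is therefore at least $\delta^2/7$, which gives the bound on $N$. The claim about $H'$ is the stopping rule.

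For~\eqref{eq:ridge}, let $\iota(\theta)=(A_0^{1/2}\theta,\sqrt\delta\,Z\theta)$, so that $\|\iota(\theta)\|=\|\theta\|_A$. The orthogonal projection of $(0,\sqrt\delta\,y)$ onto the range of $\iota$ is $\iota(\delta A^{-1}Z^\top y)$. Projecting does not increase the distance to $\iota(\theta^*)$, so
\[
\|\theta^*-\delta A^{-1}Z^\top y\|_A^2\le\|\theta^*\|_{A_0}^2+\delta\|Z\theta^*-y\|^2 .
\]
Finally, $\|\theta^*\|_{A_0}^2\le\dist_H(\theta^*,E)^2+\varepsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:phase}]
Let $N_s$ be the number of rows at stage $s$, and let $H^{(s)}=(1+\delta)A$ at that stage. For $s\le S$, let $E^{(s)}$ be the resulting subspace. Initially $H^{(0)}=I$ and $E^{(0)}=\R^p$. Since $\cZ$ lies in the unit ball, Lemma~\ref{le:design} applies at every stage.

\medskip\noindent\textbf{1. Accuracy.}
With probability at least $1-(S+1)/T$, all subroutines of the phase succeed. Put $d_s=\dist_{H^{(s)}}(\theta^*,E^{(s)})$ for $s\le S$, and $d_{S+1}=\|\theta^*-\hat\theta\|_{H^{(S+1)}}$. For $s\le S$, apply~\eqref{eq:ridge} with $y$ the point of $F$ nearest to $Z\theta^*$. For $s=S+1$, apply it with the $y$ of Step~3. This gives $d_0=0$ and $d_s^2\le(1+\delta)(d_{s-1}^2+2\varepsilon^2)$. Hence
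\[
d_{S+1}^2\le2(S+1)(1+\delta)^{S+1}\varepsilon^2\le2e\,\varepsilon^2/\delta\le(\Delta/32)^2 .
\]
By Cauchy--Schwarz, $|\ip z{\hat\theta-\theta^*}|\le d_{S+1}$ for every $z\in\cZ$.

\medskip\noindent\textbf{2. Size of the designs.}
We have $\|H^{(s)}\|\le(1+\delta)(\|H^{(s-1)}\|+1+N_s)$. So $B_*=\max_s\|H^{(s)}\|$ satisfies
\[
B_*\le O\big(\delta^{-3}p\log(2+B_*/\varepsilon^2)\big),
\]
which forces $B_*=\tO(p)$. Lemma~\ref{le:design} then gives $N_s=\tO(\dim E^{(s-1)})$.

In Step~2 we project the observations onto the range of $Z$, which has dimension $k\le\min\{N_s,p\}$. We apply Theorem~\ref{th:subspace} there with
\[
\vartheta=Z\theta^*,\qquad B=\sqrt{N_s},\qquad V=Z^{\otimes j_s}V_{j_s},\qquad\tau=\tau_{j_s},
\]
as~\eqref{eq:hilbert} allows. The condition $j\le np^{-1/(2D)}$ gives $\sqrt k\le\sqrt p\le\tau_{j_s}$. Writing $h(i)=n^D/i^{D-1}$, we conclude that
\[
\dim E^{(s)}=\tO\big(\min\{p,h(j_s)\}\big),\qquad 0\le s\le S .
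\]
The case $s=0$ holds because $j_0=1$ and $h(1)\ge p$. These bounds hold whether or not the subroutines succeed.

\medskip\noindent\textbf{3. Number of queries.}
An observation at stage $s$ costs $N_s$ queries. A stage $s\le S$ therefore costs $\tO(j_sN_s^{3/2}/\varepsilon^2)$ queries. Since $j_s\le2j_{s-1}$, this is at most $\tO(\varepsilon^{-2})$ times
\[
\max_{i>0}\ i\,\min\{p,h(i)\}^{3/2}=p^{3/2}\Big(\frac{n^D}p\Big)^{1/(D-1)}\le W^2 .
\]
The maximum is attained where $h(i)=p$, because $i\,h(i)^{3/2}$ is decreasing.

In Step~3, write $N=N_{S+1}=\tO(h(j))$. By Chebyshev's inequality, the mean of $\lceil12N/\varepsilon^2\rceil$ queries of one row has error at most $\varepsilon/\sqrt N$ with conditional probability at least $3/4$. By Azuma's inequality, the median of $O(\log(2NT))$ such means has this accuracy with probability at least $1-1/(NT)$. Doing this for all rows costs $\tO(h(j)^2/\varepsilon^2)\le\tO(W^2/\varepsilon^2)$ queries. There are $S+1$ stages and $\varepsilon^{-2}=\tO(\Delta^{-2})$, so the theorem follows.
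\end{proof}

\section{Regret Bound}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $x^*$ be an optimal decision, and let $g(x)=\ip{x-x^*}{\theta^*}$. Call a pair $(\hat\theta,\Delta)$ \emph{accurate} if
\begin{equation}\label{eq:inv}
|\ip x{\hat\theta-\theta^*}|\le\tfrac18\big(\Delta+g(x)\big)\qquad\text{for all }x\in\cX .
\end{equation}
The initial pair $(0,8)$ is accurate.

Suppose a phase starts from an accurate pair. Since $\ip{\hat x-x^*}{\hat\theta}\le0$, we have $g(\hat x)\le(2\Delta+g(\hat x))/8$, that is, $g(\hat x)\le2\Delta/7$. The identity $\hat g(x)-g(x)=\ip{x-\hat x}{\hat\theta-\theta^*}-g(\hat x)$ then gives $|\hat g(x)-g(x)|\le g(x)/8+4\Delta/7$. It follows that
\begin{equation}\label{eq:gaps}
g(x)\le\tfrac87\big(\Delta+\hat g(x)\big),\qquad\Delta+\hat g(x)\le2\big(\Delta+g(x)\big).
\end{equation}
By the first inequality, each round of a query has conditional expected regret at most $\lambda(x)g(x)+g(\hat x)\le2\Delta$.

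If the phase succeeds in the sense of Theorem~\ref{th:phase}, the second inequality in~\eqref{eq:gaps} shows that its output $\hat\theta'$ satisfies
\[
|\ip x{\hat\theta'-\theta^*}|\le\frac\Delta{32\lambda(x)}=\frac{\Delta+\hat g(x)}{32}\le\frac18\Big(\frac\Delta2+g(x)\Big).
\]
So the next pair is accurate as well.

There are $O(\log(2T))$ phases and $R_T\le2T$, so failures contribute $\tO(1)$ to $\E R_T$. The accurate phases with $\Delta\ge W/\sqrt T$ contribute $\sum_\Delta\tO(W^2/\Delta)=\tO(W\sqrt T)$. Every other round played from an accurate pair, including those after the last phase, costs at most $2W/\sqrt T$. This proves the regret bound.

The running time is dominated by Step~2, which is called with $k\le p\le n^D$ and degree at most $j$. It is therefore $n^{O(j)}\mathrm{poly}(T)$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
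Choose $0<\xi'<\min\{\xi,(1-\nu)(D-1)\}$. Put $m=\lceil d^{D-\nu(D-1)-\xi'}\rceil$, and let $d^C$ be the radius that Hypothesis~\ref{hyp} provides for $(\nu,\xi')$. Take $C'\ge2D+2C+1$, and set
\[
\kappa=1/\log d,\qquad\sigma=\kappa\sqrt{m/T},\qquad\Lambda=3\sqrt p .
\]
A bandit algorithm violating the theorem has $\E R_T\le\kappa^2m\sqrt T$ for large $d$. We turn it into a refutation algorithm.

On input $(G,b)$, give up if $\|G\|>\Lambda$. Otherwise run the bandit algorithm on the ellipsoid
\[
\cX=\{G^\top a/\Lambda:a\in\R^m,\ \|a\|\le1\}.
\]
When it plays $x_t$, let $a_t$ be the shortest vector with $x_t=G^\top a_t/\Lambda$. Return the loss $\ip{a_t}v$ plus $N(0,1)$ noise, where $v=\sigma b$. Answer ``infeasible'' if
\[
\hat R:=\sum_{t=1}^T\big(\ip{a_t}v+\|v\|\big)\ge\tfrac12\kappa m\sqrt T .
\]

\noindent\textbf{1. Solvable inputs.}
Suppose $G\theta=b$ with $\theta\in\Theta_0$ and $\|\theta\|\le d^C$. Then $\theta^*=\sigma\Lambda\theta$ lies in $\Theta_0$, and $\|\theta^*\|\le3d^{D+C}/\sqrt T\le1$ for large $d$. Moreover $\ip{G^\top a/\Lambda}{\theta^*}=\ip av$ for every $a$. The simulation is therefore a valid bandit instance, and $\hat R=R_T\ge0$. By Markov's inequality, the answer is ``infeasible'' with probability at most $2\kappa=o(1)$.

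\medskip\noindent\textbf{2. Random inputs.}
Since $m\le p$, we have $\|G\|\le\Lambda$ with probability $1-o(1)$. Given $G$, the vector $v$ has law $N(0,\sigma^2I)$. Given also the history and $a_t$, it has law $N(\mu_t,\Sigma_t)$, where
\[
\sigma^2I\succeq\Sigma_t=\Big(\sigma^{-2}I+\sum_{s<t}a_sa_s^\top\Big)^{-1}\succeq\sigma^2I-\sigma^4\sum_{s<t}a_sa_s^\top .
\]
Thus $\E\|\mu_t\|^2=m\sigma^2-\E\tr\Sigma_t\le\sigma^4T=\kappa^2m\sigma^2$, and
\[
\E\ip{a_t}v^2\le(\kappa^2m+1)\sigma^2=o(m\sigma^2).
\]
So $\sum_t|\ip{a_t}v|=o(T\sigma\sqrt m)$ in probability. Meanwhile $T\|v\|=(1+o(1))T\sigma\sqrt m$ in probability, and $T\sigma\sqrt m=\kappa m\sqrt T$. The answer is therefore ``infeasible'' with probability $1-o(1)$.

The reduction runs in time $d^{O(d^\nu)}$, which contradicts Hypothesis~\ref{hyp}.
\end{proof}

\begin{rem}\label{rem:radius}
The same construction limits confidence ellipsoids that must be valid on every design. Take $D=2$, and let the design matrix $X$ repeat each row of $G/\Lambda$ a number $L\ge\Lambda^2d^{2C}$ of times. For a solvable input, take $\theta^*=\Lambda\theta/\sqrt L$. The data are then equivalent to $b+N(0,I)$. An estimate $\hat\theta$ satisfies $\|X(\hat\theta-\theta^*)\|=\|\hat b-b\|$, where $\hat b=\sqrt L\,G\hat\theta/\Lambda$.

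For a random input, the posterior of $b$ is Gaussian with covariance $I/2$, so $\|\hat b-b\|^2\ge m/3$ with probability $1-o(1)$. An estimator with a smaller squared radius at confidence $1-o(1)$ would thus refute the system. Under Hypothesis~\ref{hyp}, time $d^{O(d^\nu)}$ therefore forces a radius $\beta$ with exponent at least $1-\nu/2$. A bound of the form $\beta\sqrt{pT}$ then has exponent at least $2-\nu/2$, whereas Theorem~\ref{th:main} achieves $2-\nu$.
\end{rem}

\end{document}
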